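\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\mbT}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Mixed Observability for a Degenerate Hyperbolic Equation on a Cylinder, with the Optimal Time}
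\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\vp_{tt}-\vp_{\theta\theta}-(r^\al\vp_r)_r=0$ on $\mbT\times(0,1)$, for $\al\in[1,2)$, with a Dirichlet condition at $r=1$ and a Neumann condition at $r=0$. Yang and Zhong stated that it is observable from the top circle together with a vertical strip of width $8\de_0$ whenever $T>\sqrt2/(2-\al)$. This range of times is too large. We prove that observability holds if and only if
\[
T>T_*=2\sqrt{(\pi-4\de_0)^2+4/(2-\al)^2}.
\]
For $T>T_*$ their inequality follows, with explicit constants and fewer observed terms, from one multiplier identity on the whole cylinder. The proof needs no cut-off decomposition, no weighted trace theory and no second-order regularity estimate.
\end{abstract}

\tableofcontents

\section{Introduction}\label{S1}

The subject of this paper is an observability inequality for a wave equation on the cylinder $\Om=\mbT\times(0,1)$ whose radial coefficient $r^\al$ vanishes on the bottom circle. For nondegenerate equations, such inequalities can be proved by the multiplier method of Ho and Lions \cite{Ho,Lions}, and the observation time is governed by the rays of geometric optics \cite{BLR,Ralston}. A nondegenerate square membrane, observed for a large time on one side and on a transversal strip, is treated in \cite[Theorem 1.6]{KL}.

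The one-dimensional degenerate equation has been analyzed by Bessel expansions \cite{Gueye,ZG} and by multipliers \cite{ACL,AMS}. Its critical time is $4/(2-\al)$. The cylindrical problem, and the mixed observation considered here, come from the work of Yang and Zhong \cite{YZ}. They develop weighted Green formulas and second-order regularity, split the solution by an angular cut-off, and estimate the two resulting inhomogeneous problems separately. In \cite{YZ2} they use a Carleman estimate to obtain a related large-time inequality on a square, for $\al\in(0,1)$.

Our aim is a simpler proof of the main theorem of \cite{YZ}. That theorem cannot be proved as printed, because it is false on part of its stated range of times. We give a short proof for every time at which it is true, and we disprove it at all the remaining times.

The equation is
\begin{equation}\label{eq}
\begin{cases}
\vp_{tt}-\Div(A\nabla\vp)=0, &\text{in }Q,\\
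\vp=0, &\text{on }\Ga\times(0,T),\\
r^\al\vp_r=0, &\text{on }\Ga^*\times(0,T),\\
\vp(0)=\vp^0,\ \vp_t(0)=\vp^1, &\text{in }\Om,
\end{cases}
\end{equation}
where the subscripts $t,\theta,r$ denote partial derivatives.

\begin{assumption}[Assumptions and notations]\label{H}
We write $\mbT=\R/2\pi\Z$, $z=(\theta,r)\in\Om=\mbT\times(0,1)$, $\Ga=\mbT\times\{1\}$, $\Ga^*=\mbT\times\{0\}$ and $Q=\Om\times(0,T)$, with $T>0$. The coefficients are $w=r^\al$ and $A=\diag(1,w)$, with $\al\in[1,2)$. The data are $\vp^0\in H^1_\Ga(\Om;w)$ (see Section \ref{S2.1}) and $\vp^1\in L^2(\Om)$, and the energy is
\[
E(t)=\frac12\int_\Om\left(\vp_t^2+\vp_\theta^2+r^\al\vp_r^2\right)\df z .
\]
We fix $\de_0\in(0,\pi/4)$; this covers the range $(0,1/32)$ of \cite{YZ}. The strip is $\om=I_\om\times(0,1)$, where $I_\om$ is the arc $(-4\de_0,4\de_0)$ of $\mbT$. Finally,
\[
a=\pi-4\de_0,\qquad L=\frac{2}{2-\al},\qquad T_*=2\sqrt{a^2+L^2}.
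\]
\end{assumption}

The quantity observed in \cite{YZ} is
\[
\mathcal O_T(\vp)=\iint_{\Ga\times(0,T)}\vp_r^2\df\theta\df t
+\iint_{\om\times(0,T)}\left(\vp^2+\vp_t^2+A\nabla\vp\cdot\nabla\vp\right)\df z\df t,
\]
and \cite[Theorem 1.3]{YZ} asserts that for $T>\sqrt2/(2-\al)$ all solutions satisfy
\begin{equation}\label{YZ}
\left[(2-\al)T-\sqrt2\right]E(0)\le C(T,\al,\de_0)\,\mathcal O_T(\vp).
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{H}, the following assertions hold.

\emph{(i)} Every weak solution of \eqref{eq} satisfies
\begin{equation}\label{obs}
(T-T_*)E(0)\le\frac1{2-\al}\iint_{\Ga\times(0,T)}\vp_r^2\df\theta\df t
+\frac{\pi}{8\de_0}\iint_{\om\times(0,T)}\left(\vp_t^2+\vp_\theta^2\right)\df z\df t .
\end{equation}
In particular, if $T>T_*$, then \eqref{YZ} holds with
\[
C=\frac{(2-\al)T-\sqrt2}{T-T_*}\max\left\{\frac1{2-\al},\frac\pi{8\de_0}\right\}.
\]

\emph{(ii)} If $T\le T_*$, there is no constant $C$ such that $E(0)\le C\,\mathcal O_T(\vp)$ for all weak solutions of \eqref{eq}.
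\end{theorem}

\begin{remark}
Since $T_*>4/(2-\al)$, the interval $\sqrt2/(2-\al)<T\le T_*$ on which \eqref{YZ} fails is nonempty for all $\al$ and $\de_0$. The number $\sqrt2$ arises in \cite[Section 3.4]{YZ} from the estimate of the terms at $t=0$ and $t=T$. That estimate uses
\[
\int\Big|(\theta-\pi)\psi_\theta+r\psi_r+\frac{2+\al}4\psi\Big|^2\df z\le2\int A\nabla\psi\cdot\nabla\psi\df z,
\]
which fails for $\psi$ supported in $\{|\theta-\pi|>\sqrt2\}$ and oscillating rapidly in $\theta$. It also counts only one of the two endpoint terms.
\end{remark}

Assertion (i) comes from the multiplier
\[
h(\theta)\vp_\theta+L\Big(r\vp_r+\frac12\vp\Big),
\]
where $h$ is a periodic sawtooth of slope $1$ outside $I_\om$. Since $h$ is periodic, the solution need not be cut off. The factor $L$ makes the volume term outside $\om$ exactly the energy density. We compute only with finite sums of separated solutions, for which the flux through $\Ga^*$ is seen directly to vanish.

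These devices have classical origins. Modifying a multiplier inside the observed region is the idea of the piecewise multiplier method \cite{Liu}. Keeping the zeroth-order term inside the square to improve the time is due to Komornik \cite{Komornik}, and is used for a one-dimensional degenerate equation in \cite{AMS}. Assertion (ii) follows the principle of concentrating solutions along a poorly observed ray \cite{Ralston,BLR}, implemented with the Bessel description of the radial spectrum found in \cite{Gueye,ZG}. No result of \cite{YZ} is used.

Section \ref{S2} expands weak solutions in separated solutions. Section \ref{S3} proves the multiplier identity and assertion (i). Its last subsection, which is not needed for (i), proves assertion (ii).

\section{Preliminary results}\label{S2}

This section reduces \eqref{eq} to finite sums of separated solutions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$. Functions are real-valued, except in Section \ref{S3.4}.

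\subsection{Solution spaces}\label{S2.1}

Let $C^\infty_\Ga(\Om)$ consist of the functions in $C^\infty(\overline\Om)$ that vanish near $\Ga$. As in \cite{YZ}, the space $V=H^1_\Ga(\Om;w)$ is its closure for the norm $(\|u\|^2+\|u\|_V^2)^{1/2}$, where
\[
(u,v)_V=\int_\Om A\nabla u\cdot\nabla v\df z,\qquad \|u\|_V^2=\|u_\theta\|^2+\|r^{\al/2}u_r\|^2 .
\]
Its dual with pivot $L^2(\Om)$ is denoted by $V'$.

\begin{lemma}\label{L1}
For every $u\in V$,
\begin{equation}\label{hardy}
\Big\|ru_r+\frac12u\Big\|^2+\frac14\|u\|^2=\|ru_r\|^2\le\|r^{\al/2}u_r\|^2 .
\end{equation}
In particular, $\|\cdot\|_V$ is an equivalent norm on $V$.
\end{lemma}

\begin{proof}
For $u\in C^\infty_\Ga(\Om)$, the two sides of the equality differ by $\frac12\int_\Om\pt_r(ru^2)\df z=0$. The inequality holds because $r^2\le r^\al$. The general case follows by density.
\end{proof}

\subsection{Spectrum}

\begin{lemma}\label{L2}
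There exist numbers $0<k_1\le k_2\le\cdots\to\infty$ and an orthonormal basis $\{R_n\}_{n\ge1}$ of $L^2(0,1)$, with $R_n\in C^\infty((0,1])$, such that
\begin{equation}\label{ode}
-(r^\al R_n')'=k_n^2R_n,\qquad R_n(1)=0,\qquad\int_0^1r^\al R_n'R_l'\df r=k_n^2\de_{nl},
\end{equation}
and, as $r\to0^+$,
\begin{equation}\label{decay}
r^\al R_n'(r)=O(r^{1/2}),\qquad R_n(r)=o(r^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Define $(Bf)(r)=r^{-\al/2}\int_0^rf(s)\df s$ on $L^2(0,1)$. This operator is injective, and it is Hilbert--Schmidt because $\int_0^1r^{1-\al}\df r<\infty$. By the spectral theorem for compact self-adjoint operators, $B^*B$ has an orthonormal basis of eigenfunctions $R_n$, with positive eigenvalues $k_n^{-2}$ decreasing to zero. The eigenvalue equation reads
\[
R_n(r)=k_n^2\int_r^1s^{-\al}\int_0^sR_n(\tau)\df\tau\df s .
\]
Hence $R_n$ is smooth on $(0,1]$ and $r^{\al/2}R_n'=-k_n^2BR_n$, and \eqref{ode} follows. The Cauchy--Schwarz inequality gives $|r^\al R_n'|\le k_n^2r^{1/2}$. Therefore
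\[
r^{1/2}|R_n(r)|\le k_n^2\int_r^1(r/s)^{1/2}s^{1-\al}\df s,
\]
which tends to zero by dominated convergence.
\end{proof}

Let $\{e_m\}_{m\in\Z}$ be the real trigonometric orthonormal basis of $L^2(\mbT)$, indexed so that $e_m''=-m^2e_m$. The functions $\Phi_{mn}=e_m(\theta)R_n(r)$ form an orthonormal basis of $L^2(\Om)$. We set $\lambda_{mn}=(m^2+k_n^2)^{1/2}$.

\subsection{Existence and uniqueness of weak solutions}

We use the notion of solution of \cite{YZ}.

\begin{definition}
A weak solution of \eqref{eq} is a function
\[
\vp\in L^2(0,T;V)\cap H^1(0,T;L^2(\Om))\cap H^2(0,T;V')
\]
that takes the initial data $(\vp^0,\vp^1)$ and satisfies $\langle\vp_{tt},v\rangle_{V',V}+(\vp,v)_V=0$ for all $v\in V$ and a.e.\ $t$.
\end{definition}

\begin{lemma}\label{L3}
Problem \eqref{eq} has exactly one weak solution, namely
\begin{equation}\label{series}
\vp(t)=\sum_{m,n}\Big[(\vp^0,\Phi_{mn})\cos\lambda_{mn}t+(\vp^1,\Phi_{mn})\frac{\sin\lambda_{mn}t}{\lambda_{mn}}\Big]\Phi_{mn}.
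\end{equation}
The series converges in $C([0,T];V)\cap C^1([0,T];L^2(\Om))$, and $E(t)=E(0)$.
\end{lemma}

\begin{proof}
We first check that $\Phi_{mn}\in V$. Choose $g_j\in C_0^\infty(0,1)$ converging to $R_n'$ in $L^2(r^\al\mathrm dr)$. The functions $-e_m(\theta)\int_r^1g_j(s)\df s$ belong to $C^\infty_\Ga(\Om)$, form a Cauchy sequence in $V$ by \eqref{hardy}, and converge pointwise to $\Phi_{mn}$.

Since $r^\al R_n'\to0$ at $r=0$, integration by parts gives
\[
(\Phi_{mn},v)_V=\lambda_{mn}^2(\Phi_{mn},v)
\]
for $v\in C^\infty_\Ga(\Om)$, and hence for $v\in V$. Thus $\{\Phi_{mn}/\lambda_{mn}\}$ is an orthonormal basis of $V$. It follows that \eqref{series} converges as stated and defines a weak solution, with
\[
2E(t)=\sum_{m,n}\left[\lambda_{mn}^2(\vp^0,\Phi_{mn})^2+(\vp^1,\Phi_{mn})^2\right].
\]
Conversely, for any weak solution the coefficient $c(t)=(\vp(t),\Phi_{mn})$ solves $c''+\lambda_{mn}^2c=0$. This gives uniqueness.
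\end{proof}

\begin{remark}\label{trace}
The boundary observation has its usual meaning. Since $\pt_r(r^\al\vp_r)=\pt_t\vp_t-\pt_\theta\vp_\theta$, the function $r^\al\vp_r$ is of class $H^1$ in $r$ with values in $H^{-1}(\mbT\times(0,T))$. Its value at $r=1$ defines $\vp_r|_{\Ga\times(0,T)}$ as a distribution that depends continuously on the data. The proof below shows that it belongs to $L^2$.
\end{remark}

\section{Observability}\label{S3}

\subsection{A motivating example}\label{S3.1}

In the variable $\rho=Lr^{1/L}\in(0,L)$ one has
\begin{equation}\label{rho}
\pt_r(r^\al\pt_r)=\pt_\rho^2+\frac{L-1}\rho\pt_\rho,\qquad\rho\,\pt_\rho=Lr\,\pt_r .
\end{equation}
This suggests the following picture, which serves only as motivation. In the coordinates $(\theta,\rho)$, rays are straight lines of unit speed, and the unobserved region is a rectangle of width $2a$ and height $L$. Consider the ray that leaves one upper corner, is reflected at the midpoint $(\pi,0)$ of the bottom side, and arrives at the other upper corner. It remains unobserved for exactly the time $T_*$.

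The natural multiplier is therefore the dilation field centered at that midpoint, namely $(\theta-\pi)\pt_\theta+Lr\pt_r$. We make it periodic by letting its angular component return linearly from $a$ to $-a$ across the strip.

\subsection{The multiplier identity}

Let $h$ be the $2\pi$-periodic Lipschitz function given by
\[
h(\theta)=-\frac{a\theta}{4\de_0}\ \text{ on }[-4\de_0,4\de_0],\qquad
h(\theta)=\theta-\pi\ \text{ on }[4\de_0,2\pi-4\de_0].
\]
Then $|h|\le a$, and $1-h'=\frac\pi{4\de_0}\chi_{I_\om}$ almost everywhere. Put
\[
M=h\vp_\theta+L\Big(r\vp_r+\frac12\vp\Big),\qquad X(t)=\int_\Om\vp_tM\df z .
\]

\begin{lemma}\label{L4}
If the sum \eqref{series} is finite, then
\begin{equation}\label{identity}
\begin{split}
TE(0)+X(T)-X(0)&=\frac L2\iint_{\Ga\times(0,T)}\vp_r^2\df\theta\df t\\
&\quad+\frac\pi{8\de_0}\iint_{\om\times(0,T)}\left(\vp_t^2+\vp_\theta^2-r^\al\vp_r^2\right)\df z\df t .
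\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The function $\vp$ is a smooth solution for $0<r\le1$. Set $\ell=\frac12(\vp_t^2-\vp_\theta^2-r^\al\vp_r^2)$. The equation and the product rule give
\begin{align*}
&\pt_t(\vp_tM)-\pt_\theta(\vp_\theta M)-\pt_r(r^\al\vp_rM)\\
&\qquad=\vp_tM_t-\vp_\theta M_\theta-r^\al\vp_rM_r\\
&\qquad=h\ell_\theta+Lr\ell_r+L\ell-h'\vp_\theta^2-L\Big(1-\frac\al2\Big)r^\al\vp_r^2 .
\end{align*}
Since $L(1-\al/2)=1$, this can be rewritten as
\begin{equation}\label{pointwise}
\begin{split}
\frac12\left(\vp_t^2+\vp_\theta^2+r^\al\vp_r^2\right)+\pt_t(\vp_tM)
&=\pt_\theta(\vp_\theta M+h\ell)+\pt_r(r^\al\vp_rM+Lr\ell)\\
&\quad+\frac{1-h'}2\left(\vp_t^2+\vp_\theta^2-r^\al\vp_r^2\right).
\end{split}
\end{equation}
Integrate over $\mbT\times(\e,1)\times(0,T)$. The $\theta$-derivative contributes nothing, by periodicity. At $r=1$ we have $\vp=\vp_t=\vp_\theta=0$, so the radial flux $r^\al\vp_rM+Lr\ell$ equals $\frac L2\vp_r^2$.

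As $r\to0^+$, \eqref{decay} and $\al<2$ show that $\vp$, $\vp_t$, $\vp_\theta$ and $r\vp_r$ are $o(r^{-1/2})$, while $r^\al\vp_r=O(r^{1/2})$, uniformly in $(\theta,t)$. Hence the radial flux at $r=\e$ tends to zero uniformly. Letting $\e\to0^+$ and using $E(t)=E(0)$, we obtain \eqref{identity}.
\end{proof}

\subsection{Multiplier argument}

\begin{proof}[Proof of Theorem \ref{main} (i)]
By $|h|\le a$, \eqref{hardy} and the Cauchy--Schwarz inequality,
\[
|X(t)|\le\|\vp_t\|\left(a\|\vp_\theta\|+L\|r^{\al/2}\vp_r\|\right)
\le\sqrt{a^2+L^2}\,\|\vp_t\|\,\|\vp\|_V\le\frac{T_*}2E(0).
\]
For finite sums, the left-hand side of \eqref{identity} therefore lies between $(T-T_*)E(0)$ and $(T+T_*)E(0)$. The lower bound gives \eqref{obs}. The upper bound gives
\begin{equation}\label{hidden}
\frac L2\iint_{\Ga\times(0,T)}\vp_r^2\df\theta\df t\le\Big(T+T_*+\frac{\pi T}{4\de_0}\Big)E(0).
\end{equation}

For a general weak solution, apply \eqref{hidden} to the differences of the partial sums of \eqref{series}. The boundary observations of these partial sums thus converge in $L^2(\Ga\times(0,T))$, and their limit is $\vp_r|_{\Ga\times(0,T)}$ by Remark \ref{trace}. The other terms of \eqref{obs} converge by Lemma \ref{L3}. Hence \eqref{obs} holds for $\vp$.
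\end{proof}

\subsection{Optimality of the time}\label{S3.4}

We use the following classical facts on Bessel functions \cite[\S3.1 and \S15.53]{Watson}. For $\mu\ge0$, the function $y(x)=x^{-\mu}J_\mu(x)$ extends to an even entire function with $y(0)\ne0$, and it solves
\[
y''+\frac{2\mu+1}xy'+y=0 .
\]
Its positive zeros form a sequence $j_1<j_2<\cdots$ with $j_{n+1}-j_n\to\pi$.

\begin{lemma}\label{L5}
We have $k_{n+1}-k_n\to\pi/L$. Moreover, the signs of the $R_n$ can be chosen so that $R_n'(1)=\sqrt{2/L}\,k_n$.
\end{lemma}

\begin{proof}
Take $\mu=L/2-1\ge0$, and set $Y_k(r)=y(kLr^{1/L})$ for $k>0$. By \eqref{rho}, $-(r^\al Y_k')'=k^2Y_k$. Since $Y_k$ is an entire function of $r^{2-\al}$, it is bounded on $(0,1)$ and $r^\al Y_k'=O(r)$.

For $k=k_n$, the Wronskian $r^\al(R_n'Y_k-R_nY_k')$ is constant, and it tends to zero at $r=0$ by \eqref{decay}. So $R_n$ is a multiple of $Y_{k_n}$. It follows that the $k_n$ are distinct and that $y(Lk_n)=0$. Conversely, if $y(Lk)=0$, two integrations of the equation give $Y_k=k^2B^*BY_k$, so $k$ is one of the $k_n$. Therefore $k_n=j_n/L$, which proves the first assertion.

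Next, apply \eqref{identity} to $\vp=R_n(r)\cos k_nt$ with $T=2\pi/k_n$. Here $X(T)=X(0)$ and $E(0)=\pi k_n^2$, and the integral over the strip vanishes by \eqref{ode}. What remains is $\pi Tk_n^2=\frac L2\pi TR_n'(1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
The solutions \eqref{series} are defined for all times, and $\mathcal O_T$ is nondecreasing in $T$. It is therefore enough to treat $T=T_*$. Suppose that
\begin{equation}\label{false}
E(0)\le C\,\mathcal O_{T_*}(\vp)
\end{equation}
for all solutions. Adding the inequalities for the real and imaginary parts, we get \eqref{false} for complex solutions, with squares replaced by squared moduli.

\emph{Step 1. Wave packets.}
Fix $p,q>0$ with $p^2+q^2=1$, and two trigonometric polynomials
\[
F(\theta)=\sum_mf_me^{im\theta},\qquad G(\tau)=\sum_ng_ne^{-i\pi n\tau/L},\qquad\sum_m|f_m|^2=\sum_n|g_n|^2=1 .
\]
The indices $m,n$ now range over fixed finite subsets of $\Z$. For large $N$, put
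\[
m_N=\lfloor pk_N/q\rfloor,\qquad\sigma_{mn}=\left((m_N+m)^2+k_{N+n}^2\right)^{1/2},
\]
and define
\[
\vp^N=\sum_ng_nb_n(\theta,t)R_{N+n}(r),\qquad
b_n=\sum_m\frac{f_m}{\sigma_{mn}}e^{i((m_N+m)\theta-\sigma_{mn}t)} .
\]
The dependence of $\sigma_{mn}$ and $b_n$ on $N$ is not displayed. The function $\vp^N$ is a solution, and its energy is $2\pi$ by orthogonality.

As $N\to\infty$, Lemma \ref{L5} gives $(m_N+m,k_{N+n})/\sigma_{mn}\to(p,q)$ and
\[
\sigma_{mn}-\sigma_{00}
=\frac{m(2m_N+m)+(k_{N+n}-k_N)(k_{N+n}+k_N)}{\sigma_{mn}+\sigma_{00}}
\longrightarrow pm+\frac{q\pi n}L .
\]
Hence, uniformly on $\mbT\times[0,T_*]$, we have $b_n\to0$ and
\begin{equation}\label{limit}
e^{-i(m_N\theta-\sigma_{00}t)}\left(k_{N+n}b_n,\ \pt_\theta b_n,\ \pt_tb_n\right)
\longrightarrow(q,\ ip,\ -i)\,F(\theta-pt)\,e^{-i\pi nqt/L}.
\end{equation}

\emph{Step 2. The limiting inequality.}
On $\Ga$, Lemma \ref{L5} and \eqref{limit} yield
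\[
|\vp^N_r(\theta,1,t)|^2=\frac2L\Big|\sum_ng_nk_{N+n}b_n\Big|^2\longrightarrow\frac{2q^2}L|F(\theta-pt)|^2|G(qt)|^2 .
\]
The strip contains the whole radial interval, so the orthogonality relations of Lemma \ref{L2} apply to the interior term:
\begin{align*}
&\int_0^1\left(|\vp^N|^2+|\vp^N_t|^2+|\vp^N_\theta|^2+r^\al|\vp^N_r|^2\right)\df r\\
&\qquad=\sum_n|g_n|^2\left[(1+k_{N+n}^2)|b_n|^2+|\pt_tb_n|^2+|\pt_\theta b_n|^2\right]
\longrightarrow2|F(\theta-pt)|^2 .
\end{align*}
Both limits are uniform. Thus \eqref{false} implies
\begin{equation}\label{reduced}
2\pi\le C\left[\frac{4\pi q^2}L\int_0^{T_*}|G(qt)|^2\df t+2\int_0^{T_*}\!\!\int_{I_\om}|F(\theta-pt)|^2\df\theta\df t\right].
\end{equation}
By density of trigonometric polynomials, \eqref{reduced} holds for all $F\in L^2(\R/2\pi\Z)$ and $G\in L^2(\R/2L\Z)$ such that $|F|^2$ and $|G|^2$ have mean value $1$. The constant $C$ is that of \eqref{false}, so it does not depend on $p,q,F,G$.

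\emph{Step 3. Choice of the direction and the profiles.}
Let $0<\e<\min\{2a,T_*-2a\}$, and take $p=(2a+\e)/T_*$ and $q=\sqrt{1-p^2}$. Since $T_*^2=4a^2+4L^2$, we have $qT_*<2L$. Choose $G$ supported in $(qT_*,2L)$ modulo $2L$. Then the first integral in \eqref{reduced} is zero.

Choose $F$ supported in $(4\de_0,4\de_0+\e)$ modulo $2\pi$. The complement of $I_\om$ is the arc $[4\de_0,4\de_0+2a]$, so $F(\cdot-pt)$ vanishes on $I_\om$ as long as $0\le pt\le2a-\e$. The remaining times in $(0,T_*)$ form an interval of length $2\e/p\le\e T_*/a$. At each of them the integral over $I_\om$ is at most $2\pi$. Therefore \eqref{reduced} gives
\[
1\le\frac{2CT_*}a\,\e .
\]
This is false for small $\e$, so \eqref{false} cannot hold.
\end{proof}

\end{document}
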